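# The Thickness of Deep Network Regions: A Plank Theorem for Power Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network (DN) built from max-affine units cuts its input space into convex regions by overlaying and subdividing power diagrams. We ask how thin all of these regions can be at once. We prove that, in every dimension and every norm, an overlay of $K$ power diagrams with $R$ cells each leaves a ball of radius $1/(1+K(R-1))$ inside the unit ball and inside a single region. The constant is optimal, although there can be $R^K$ regions. The case $R=2$ is Ball's plank theorem, and the case $K=1$ follows from a theorem of Akopyan and Karasev. For general $K$ and $R$, these two results give only denominators quadratic in $R$ or exponential in $K$. For a DN the constants of the layers multiply, and the product is optimal for maxout DNs of even widths. We also obtain a nearly optimal guarantee on the distance to the decision boundary. The proof clusters the centroids of each unit along a spanning tree and selects the region of largest radius in the resulting diagram.

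## 1 Introduction

The layers of a DN with convex piecewise affine nonlinearities are *max-affine spline operators* (MASOs) [5]. Balestriero, Cosentino, Aazhang and Baraniuk [6] showed that each such layer partitions its input according to a *power diagram* (PD), and that depth subdivides these diagrams. They gave formulas for the centroid and radius of every region. They also observed that centroids can lie far from their regions (their Figure 4), and they measured the distances from data points to region boundaries (their Figure 5).

These observations suggest an extremal question. *How close can a DN bring its region boundaries to every input simultaneously?* Equivalently, how large a ball must fit inside some region? On such a ball the DN is exactly affine, which is the property used by region-based robustness certificates [10].

Earlier work on DN partitions counts regions [16, 17], or bounds average distances to boundaries for random parameters [12, 18]. Counting gives little here, since a layer of $K$ units with $R$ pieces each can have $R^K$ regions. Convex geometry settles two special cases, namely many hyperplanes [7] and a single PD [1]. A maxout or max-pooling layer lies between them. To our knowledge, the optimal constant for such a layer was not known.

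Our contributions are the following.

1. We prove a sharp plank theorem for overlays of arbitrary PDs in an arbitrary norm (Section 4).
2. We deduce a dimension-free lower bound on the thickness of every MASO DN, and show that it is attained for maxout DNs of even widths (Section 5). For these architectures, the worst case is a DN that reads only one direction of its input.
3. For a $C$-class classifier with such an architecture, we determine the guaranteed distance to the decision boundary up to a factor $C/(C-1)$ (Section 6).

Appendix A treats general convex cells in the Euclidean norm. Appendix B contains the remaining proofs.

## 2 Background on Deep Networks and Power Diagrams

Fix any norm $\|\cdot\|$ on $\mathbb R^D$. Write $\|\cdot\|_*$ for its dual, $|\cdot|$ for the Euclidean norm, and $\mathcal B(x,\rho)$ for the closed $\|\cdot\|$-ball.

A *max-affine spline (MAS) unit* with $R_k$ pieces is a function
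$$z_k(x)=\max_{1\le r\le R_k}E_{k,r}(x),\qquad E_{k,r}(x)=\langle a_{k,r},x\rangle+b_{k,r}.$$
Its *cells* $\omega_{k,r}=\{x:E_{k,r}(x)=z_k(x)\}$ form a PD with centroids $a_{k,r}$, and every PD arises in this way. By the definition of the dual norm, $\mathcal B(x,\delta)\subset\omega_{k,r}$ holds exactly when
$$E_{k,r}(x)-E_{k,s}(x)\ \ge\ \delta\,\|a_{k,r}-a_{k,s}\|_*\qquad\text{for all } s. \tag{1}$$

A *MASO layer* is a list of $K$ units. A *code* $\mathbf r=(r_1,\dots,r_K)$ selects one piece of each unit. By [6, Theorem 3], the intersections $\bigcap_k\omega_{k,r_k}$ again form a PD, with centroids and radii
$$\mu_{\mathbf r}=\sum_k a_{k,r_k},\qquad \mathrm{rad}_{\mathbf r}=|\mu_{\mathbf r}|^2+2\beta_{\mathbf r},\qquad\text{where }\ \beta_{\mathbf r}=\sum_k b_{k,r_k}. \tag{2}$$

In a DN with $L$ layers, the pieces of the units of layer $\ell$ are affine functions of the input and of the outputs of earlier layers. Convolutions and skip connections are therefore allowed.

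The *regions* of the DN are defined recursively, starting from $\mathbb R^D$ and taking the units in the order of their layers. On a current region, the pieces of the next unit are affine functions of $x$, and we identify pieces that coincide there. The region is then replaced by those of its intersections with the unit's cells that have nonempty interior.

**Definition 1.** A partition is *$\theta$-thick* if every ball $\mathcal B(x_0,\rho)$ contains a ball of radius $\theta\rho$ that lies in a single region.

## 3 Background on Plank Theorems

The subject starts with Bang's solution of Tarski's plank problem [8]. The two results closest to ours are the following.

**Ball [7].** *Let $\|\varphi_k\|_*=1$, $m_k\in\mathbb R$ and $\delta_k>0$ for $k=1,\dots,K$. There is an $x$ with $\|x\|\le\sum_k\delta_k$ and $|\langle\varphi_k,x\rangle-m_k|\ge\delta_k$ for all $k$.*

**Akopyan and Karasev [1, Corollary 3.3].** *If a PD partitions a convex body, then the pieces contain homothetic copies of the body whose ratios sum to at least $1$.*

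Consider $K$ units with $R$ pieces each. Applying the first result to the hyperplanes of all pairs of pieces gives thickness $1/(1+K\binom R2)$. Applying the second to one unit after another gives $R^{-K}$.

In the Euclidean norm, Kadets [14] proved that inradii are subadditive under convex coverings. Balitskiy [4] unified the theorems of Bang and Kadets using "multi-planks" and deduced bounds for overlays of congruent symmetric fans. His theorem for other norms concerns centered multi-planks, whose walls are in general bent. Successive hyperplane cuts are treated in [9]. We do not use any of these theorems in our proofs, but we borrow methods from them, as indicated below.

## 4 Thickness of a MASO Layer

**Theorem 1 (plank theorem for power diagrams).** *Take $K$ MAS units on $\mathbb R^D$ with $R_1,\dots,R_K$ pieces, margins $\delta_1,\dots,\delta_K>0$, and any point $x_0$. There are a point $x$ and a code $\mathbf r$ such that*
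$$\|x-x_0\|\le S:=\sum_{k=1}^K\delta_k(R_k-1),\qquad \mathcal B(x,\delta_k)\subset\omega_{k,r_k}\quad\text{for every }k .$$

When all $R_k=2$, this is Ball's theorem. In general, a unit can have $\binom{R}{2}$ walls with different normals, yet it costs only as much as $R-1$ hyperplanes. Taking equal margins gives the following.

**Corollary 1.** *The partition of a MASO layer is $1/(1+n)$-thick, where $n=\sum_k(R_k-1)$.*

The constant is attained by $n$ equally spaced parallel walls, in every dimension and norm and for all $R_1,\dots,R_K$ (Theorem 3).

**Example.** A ReLU followed by $3\times3$ max-pooling is a unit with $R=10$. A layer of $K$ such units is $1/(1+9K)$-thick, whereas Ball's theorem gives $1/(1+45K)$.

The proof of Theorem 1 has three steps.

### 4.1 The Region of Largest Radius

A centroid need not belong to its region. However, the centroid of the region with the largest radius always does, with room to spare. We state this for a general inner product. For $T=I$, the maximized quantity is the radius in (2).

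**Lemma 1.** *Let $T$ be symmetric positive definite. In any MASO layer, let the code $\mathbf c$ maximize $\langle T\mu_{\mathbf c},\mu_{\mathbf c}\rangle+2\beta_{\mathbf c}$ among all codes, and put $x=T\mu_{\mathbf c}$. For every code $\mathbf c'$, with $\Delta=\mu_{\mathbf c'}-\mu_{\mathbf c}$,*
$$\big(\langle\mu_{\mathbf c},x\rangle+\beta_{\mathbf c}\big)-\big(\langle\mu_{\mathbf c'},x\rangle+\beta_{\mathbf c'}\big)\ \ge\ \tfrac12\langle T\Delta,\Delta\rangle .$$

This is Bang's lemma [8] in the language of PDs. Versions with more than two choices per summand appear in [3, 4, 14].

### 4.2 MAS Unit Clustering

Multiplying a unit by a positive number leaves its cells unchanged and scales the margins given by Lemma 1. For $R=2$, one scale factor per unit suffices. For $R\ge3$ it does not, because a factor that separates two nearby centroids sends the others arbitrarily far away. We therefore replace each unit by several auxiliary units, one for each cluster of its centroids, and give each cluster its own factor.

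Assume that the slopes within each unit are distinct. For a pair $e=\{r,s\}$ of pieces of unit $k$, fix an order and set
$$d_e=a_{k,r}-a_{k,s},\qquad \varphi_e=\frac{d_e}{\|d_e\|_*},\qquad q_e=\langle T\varphi_e,\varphi_e\rangle,\qquad \lambda_e=\|d_e\|_*\,q_e,\qquad \delta_e=\delta_k. \tag{3}$$
We call $\lambda_e$ the *length* of $e$.

A spanning tree $\tau_k$ on the pieces of unit $k$ is *minimal* if, for every pair $\{r,s\}$, no edge on the tree path from $r$ to $s$ is longer than $\{r,s\}$. These are the minimum spanning trees, and they encode single-linkage clustering [11]. Write $\tau$ for the disjoint union of the $\tau_k$. Note that $\sum_{e\in\tau}\delta_e=S$.

**Lemma 2.** *Let $T$ be symmetric positive definite and let every $\tau_k$ be minimal. There are numbers $t_e\in[-1,1]$ and a code $\mathbf r$ such that the point*
$$x=\sum_{e\in\tau}t_e\,\delta_e\,\frac{T\varphi_e}{q_e} \tag{4}$$
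*satisfies $\mathcal B(x,\delta_k)\subset\omega_{k,r_k}$ for every $k$.*

The point (4) uses only the $R_k-1$ tree edges of each unit, but it clears all of the unit's walls.

### 4.3 Adapting the Inner Product to the Norm

For the Euclidean norm, Lemma 2 with $T=I$ already proves Theorem 1. For the $\ell_\infty$ norm, this choice can lose a factor $\sqrt D/2$, even for a single wall with normal $(1,D^{-1/2},\dots,D^{-1/2})$.

We must therefore choose $T$ to suit the trees, while the trees themselves depend on $T$. A joint minimization over both resolves this circularity.

**Lemma 3.** *For every $\varepsilon>0$ there are a symmetric positive definite $T$ and spanning trees $\tau_k$, minimal for the lengths defined by this $T$, such that $q_e\ge1$ for all $e$ and*
$$\sum_{e\in\tau}\delta_e\,\frac{\langle T\varphi_e,\psi\rangle^2}{q_e}\ \le\ S+\varepsilon D\qquad\text{whenever }\|\psi\|_*\le1 . \tag{5}$$

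The idea of choosing a Euclidean structure by optimization before applying Bang's lemma is Ball's [7]. The recent short proof of his theorem in [2] also makes an extremal choice. The rank-one perturbation in our proof is familiar from John's ellipsoid theorem [13] and from optimal design [15]. The new ingredients are the clustering in Lemma 2 and the joint choice of the trees and the ellipsoid.

Theorem 1 follows from (4) and (5) by the Cauchy–Schwarz inequality (Appendix B.4).

## 5 Thickness of a MASO Deep Network

### 5.1 Successive Layers

Let unit $k$ of layer $\ell$ have $R^{(\ell)}_k\ge2$ pieces, and set
$$n_\ell=\sum_k\big(R_k^{(\ell)}-1\big),\qquad N=\prod_{\ell=1}^L(1+n_\ell).$$
The number $N$ is the elementary upper bound on how many regions a *line* can cross. The next result shows that the same number controls full-dimensional balls.

**Theorem 2.** *For all parameters, all input dimensions and all norms, the partition of a MASO DN is $1/N$-thick.*

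For ReLU DNs, this is an iteration of Ball's theorem. For wide layers of units with $R\ge3$ pieces, it improves on that iteration by a factor of about $(R/2)^L$.

Call a layer *balanced* if its units can be split into two groups whose sums of $R_k-1$ differ by at most one. Examples are an even number of units with the same $R$, or any number of units with $R=2$.

**Theorem 3.** *Fix the dimension, the norm and the numbers $R_k^{(\ell)}$, and suppose that layers $1,\dots,L-1$ are balanced. There is a DN of MAS units with these numbers of pieces, without skip connections, whose partition is not $\theta$-thick for any $\theta>1/N$.*

*For ReLU DNs of widths $K_1,\dots,K_L$, the best universal constant lies between $1/N$ and $1/\big(K_1\cdots K_{L-1}(K_L+1)\big)$.*

The examples use the folding construction of [16].

### 5.2 Parallel Branches

Theorem 1 also applies to overlays of entire PD subdivisions. For these, the costs add.

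**Corollary 2.** *Suppose $J$ MASO DNs of any depths share an input and have $M_1,\dots,M_J$ regions. Their common refinement is $1/\big(1+\sum_j(M_j-1)\big)$-thick.*

For example, suppose each of the $J$ output positions of a convolutional DN is computed by a subnetwork with at most $M$ regions. Then the thickness is at least $1/(JM)$. With the filter sizes, channels and depth held fixed, this decays like $1/J$, whereas Theorem 2 gives order $J^{-L}$.

## 6 Distance to a Deep Network Decision Boundary

Let the DN be followed by $C\ge2$ logits, each affine in its features. The maximum of the logits is one more MAS unit, with $C$ pieces.

**Corollary 3.** *Every ball of radius $\rho$ contains a ball of radius $\rho/(CN)$ on which the logits are affine and in whose interior the set of maximal logits is constant.*

*If all $L$ layers are balanced, there are parameters for which the unit ball contains no ball of radius greater than $1/((C-1)N)$ with a constant prediction in its interior.*

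Thus every input lies within distance $(CN-1)\delta$ of an input whose prediction is unchanged by all perturbations of norm less than $\delta$. This holds for every $\delta>0$ and every choice of weights, with no assumption on Lipschitz constants.

## 7 Conclusions

In high dimension a MASO layer can have exponentially many regions, but it cannot make all of them thinner than equally spaced parallel walls do. The same is true of balanced DNs, with folding supplying the extremal examples. The centroids and radii of [6] provide the proof: after the units are clustered and the inner product is adapted, the region of largest radius contains the desired ball.

The guarantee concerns some point of every ball, and says nothing about a prescribed data point. We have not determined the exact constant for DNs with unbalanced layers or sparse connections. In particular, we do not know whether $M_j$ in Corollary 2 can be replaced by the value of $N$ for the $j$-th branch.

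## A Additional Geometric Insights

In the Euclidean norm, the cells need not come from PDs.

**Proposition 1.** *For $k=1,\dots,K$, let $R_k$ closed convex polyhedra cover $\mathbb R^D$, and let $\delta_k>0$. There is an $x$ with $|x|\le\sum_k\delta_k(R_k-1)$ such that, for each $k$, the Euclidean ball of radius $\delta_k$ about $x$ lies in one polyhedron of the $k$-th covering.*

*Proof.* Discard any covering that has $\mathbb R^D$ as a member, and fix $0<\eta<\min_k\delta_k$. Write each polyhedron of covering $k$ as
$$P=\{g\le0\},\qquad g(x)=\max_j\big(\langle\nu_j,x\rangle-b_j\big),\qquad |\nu_j|=1 .$$
Attach to $P$ a unit whose pieces are $0$ and the functions $\delta_k(\langle\nu_j,x\rangle-b_j+\delta_k/2-\eta)$. Apply Lemma 1 with $T=I$ to the layer of all these units, and change one unit of the code at a time.

- If the unit of $P$ selects a nonzero piece, comparison with the piece $0$ gives $g(x)\ge\eta$. Hence $x\notin P$.
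- If it selects $0$, comparison with each other piece gives $g(x)\le-\delta_k+\eta$. Hence $P$ contains the ball of radius $\delta_k-\eta$ about $x$.

Each covering has a member containing $x$, and the unit of that member must select $0$. So covering $k$ contributes at most $R_k-1$ vectors of length $\delta_k$ to $x=\mu_{\mathbf c}$. Let $\eta\to0$ and take a convergent subsequence. ∎

For other norms, our proof uses the PD structure in an essential way: the normal of every wall is a signed sum of the vectors $d_e$ along a tree path.

## B Proofs

### B.1 Proof of Lemma 1: Largest Radius

By maximality of $\mathbf c$,
$$0\ \ge\ \langle T(\mu_{\mathbf c}+\Delta),\mu_{\mathbf c}+\Delta\rangle+2\beta_{\mathbf c'}-\langle T\mu_{\mathbf c},\mu_{\mathbf c}\rangle-2\beta_{\mathbf c}
=2\langle\Delta,x\rangle+\langle T\Delta,\Delta\rangle+2(\beta_{\mathbf c'}-\beta_{\mathbf c}).$$
Rearranging gives the claim. ∎

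### B.2 Proof of Lemma 2: Clustering

Units with one piece impose no condition, so we ignore them.

**The auxiliary layer.** Fix a unit $k$ and put $m=R_k-1$. List the edges of $\tau_k$ as $e_1,\dots,e_m$ in order of nondecreasing length, and set
$$w_i=2\delta_k/\lambda_{e_i}\quad(1\le i\le m),\qquad w_{m+1}=0 .$$
Then $w_1\ge\dots\ge w_m>0$. A *cluster of level $i$* is a component, with at least two vertices, of the forest with edges $e_1,\dots,e_i$.

For each cluster $G$, choose a root $o$ and orient the edges of $G$ away from it. For an oriented edge $e=(u\to v)$, let $\vec d_e=a_{k,v}-a_{k,u}=\pm d_e$. Define
$$m_G=a_{k,o}+\tfrac12\sum_{e\text{ edge of }G}\vec d_e .$$
For $r\in G$, the vector $a_{k,r}-a_{k,o}$ is the sum of $\vec d_e$ along the path from $o$ to $r$. Therefore
$$a_{k,r}-m_G=\tfrac12\sum_{e\text{ edge of }G}\pm\, d_e , \tag{6}$$
with signs depending on $r$.

For every $i$ with $w_i>w_{i+1}$ and every cluster $G$ of level $i$, create an auxiliary unit with pieces
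$$x\mapsto(w_i-w_{i+1})\big(E_{k,r}(x)-\langle m_G,x\rangle\big),\qquad r\in G .$$
Do this for every $k$. Apply Lemma 1 to the layer of all auxiliary units, obtaining a code $\mathbf c$ and the point $x=T\mu_{\mathbf c}$.

**The form of $x$.** The edge $e_j$ belongs to exactly one cluster of each level $i\ge j$, and to none of lower level. By (6), $\mu_{\mathbf c}$ is a linear combination of the vectors $d_e$, $e\in\tau$, in which the coefficient of $d_{e_j}$ has absolute value at most
$$\tfrac12\sum_{i\ge j}(w_i-w_{i+1})=\tfrac12w_j .$$
By (3), $\tfrac12w_jd_{e_j}=\delta_k\varphi_{e_j}/q_{e_j}$. Hence $x$ has the form (4).

**The selected pieces agree.** Apply Lemma 1 to codes that differ from $\mathbf c$ in one auxiliary unit. The slopes within that unit are distinct, so $\langle T\Delta,\Delta\rangle>0$. The unit attached to $G$ therefore selects the *unique* maximizer of $E_{k,r}(x)$ over $r\in G$.

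The cluster of level $m$ contains all pieces of unit $k$ and has weight $w_m>0$. So $E_{k,r}(x)$ has a unique maximizer $r=r_k$ over all pieces. Consequently, every auxiliary unit of $k$ whose cluster contains $r$ selects $r$.

**The margin.** Let $s\ne r$ and $e=\{r,s\}$. Let $i$ be the first level at which $r$ and $s$ lie in a common cluster. Then $e_i$ is on the tree path from $r$ to $s$, so $\lambda_{e_i}\le\lambda_e$ by minimality.

Exactly one cluster of each level $i'\ge i$ contains both $r$ and $s$, and the weights of these clusters sum to $w_i$. Form $\mathbf c'$ by switching all of their auxiliary units from $r$ to $s$. The terms $m_G$ cancel, so $\Delta=w_i(a_{k,s}-a_{k,r})$, and Lemma 1 gives
$$w_i\big(E_{k,r}(x)-E_{k,s}(x)\big)\ \ge\ \tfrac12w_i^2\langle Td_e,d_e\rangle=\tfrac12w_i^2\,\lambda_e\|d_e\|_* .$$
Dividing by $w_i$,
$$E_{k,r}(x)-E_{k,s}(x)\ \ge\ \delta_k\frac{\lambda_e}{\lambda_{e_i}}\|d_e\|_*\ \ge\ \delta_k\|d_e\|_* .$$
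This is condition (1). ∎

### B.3 Proof of Lemma 3: Joint Choice of Trees and Ellipsoid

Let $\mathcal M$ be the set of symmetric positive definite matrices $M$ with $\langle Mu,u\rangle\le\|u\|^2$ for all $u$. This set is nonempty and bounded. For $M\in\mathcal M$, define $q_e$ and $\lambda_e$ by (3) with $T=M^{-1}$.

**Lower bound on $q_e$.** Choose $u$ with $\|u\|=1$ and $\langle\varphi_e,u\rangle=1$. By the Cauchy–Schwarz inequality,
$$1=\langle\varphi_e,u\rangle^2\le\langle T\varphi_e,\varphi_e\rangle\langle Mu,u\rangle\le q_e .$$

**The minimization.** Over $M\in\mathcal M$ and all choices of spanning trees, minimize
$$F(M,\tau)=\sum_{e\in\tau}\delta_e\log\lambda_e-\varepsilon\log\det M .$$
The first term is bounded below, because $\lambda_e\ge\|d_e\|_*>0$. So $\det M$ is bounded away from zero on each sublevel set of $F$, and these sets are compact. Hence a minimizer $(M,\tau)$ exists.

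**The trees are minimal.** Suppose an edge on the path from $r$ to $s$ in $\tau_k$ were longer than $\{r,s\}$. Exchanging the two gives another spanning tree. Since $\delta_e$ is constant within unit $k$, the exchange lowers $F$, a contradiction.

**Inequality (5).** Let $\|\psi\|_*\le1$. Since $\langle\psi,u\rangle^2\le\|u\|^2$, the matrix
$$M_t=(1-t)M+t\,\psi\psi^{\top}$$
belongs to $\mathcal M$ for $0\le t<1$. At $t=0$,
$$\frac{d}{dt}M_t^{-1}=T-T\psi\psi^\top T,\qquad \frac d{dt}\log\det M_t=\langle T\psi,\psi\rangle-D .$$
The right derivative of $F(M_t,\tau)$ at $0$ is nonnegative, so
$$0\ \le\ \sum_{e\in\tau}\delta_e\Big(1-\frac{\langle T\varphi_e,\psi\rangle^2}{q_e}\Big)+\varepsilon\big(D-\langle T\psi,\psi\rangle\big).$$
Since $\sum_{e\in\tau}\delta_e=S$ and $\langle T\psi,\psi\rangle\ge0$, inequality (5) follows. ∎

### B.4 Proof of Theorem 1 and Corollary 1: Single Layer

Translate so that $x_0=0$. If two pieces of a unit have the same slope, delete one whose offset is not larger. This leaves the cells of the remaining pieces unchanged and decreases $S$. We may therefore assume that the slopes within each unit are distinct.

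Given $\varepsilon>0$, take $T$ and $\tau$ from Lemma 3, and then take $x$ from Lemma 2. For $\|\psi\|_*\le1$, equations (4) and (5) and the bound $q_e\ge1$ give
$$\langle\psi,x\rangle\le\sum_{e\in\tau}\delta_e\frac{|\langle T\varphi_e,\psi\rangle|}{q_e}
\le\Big(\sum_{e\in\tau}\frac{\delta_e}{q_e}\Big)^{1/2}\Big(\sum_{e\in\tau}\delta_e\frac{\langle T\varphi_e,\psi\rangle^2}{q_e}\Big)^{1/2}
\le\sqrt{S(S+\varepsilon D)} .$$
Thus $\|x\|\le\sqrt{S(S+\varepsilon D)}$. There are finitely many codes, and condition (1) is closed. Letting $\varepsilon\to0$ along a subsequence proves Theorem 1.

For Corollary 1, set every $\delta_k=\delta=\rho/(1+n)$. Then $\|x-x_0\|+\delta\le n\delta+\delta=\rho$, so $\mathcal B(x,\delta)\subset\mathcal B(x_0,\rho)$. ∎

### B.5 Proof of Theorem 2: Deep Network

Suppose a ball of radius $\rho'$ lies in one region of the first $\ell-1$ layers. On that region, the pieces of layer $\ell$ agree with affine functions of $x$. Extend these functions to $\mathbb R^D$ and apply Corollary 1.

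This gives a ball of radius $\rho'/(1+n_\ell)$ inside the given ball and inside one cell of each unit of layer $\ell$. The new ball therefore lies in one region of the first $\ell$ layers. Induction on $\ell$, starting from $\mathcal B(x_0,\rho)$, proves the theorem. ∎

### B.6 Proof of Theorem 3: Sharpness

Choose $\varphi$ with $\|\varphi\|_*=1$, and let $t=(1+\langle\varphi,x\rangle)/2$. This ranges over $[0,1]$ on the unit ball.

For a layer with $n=\sum_k(R_k-1)$, put $t_j=j/(n+1)$. Distribute the indices $j=1,\dots,n$ among the units, giving unit $k$ a set $I_k$ of size $R_k-1$. Define
$$z_k(t)=\sum_{j\in I_k}(t-t_j)_+ .$$
This is a MAS unit with $R_k$ pieces. The layer cuts $[0,1]$ into $n+1$ equal intervals.

If the layer is balanced, give the odd indices to one group and the even indices to the other. Subtract $t/2$ from one unit of the odd group, which does not change its cells. Then
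$$h(t)=2(n+1)\Big(\sum_{k\text{ in even group}}z_k-\sum_{k\text{ in odd group}}z_k\Big)=(n+1)\Big(t+2\sum_{j=1}^n(-1)^j(t-t_j)_+\Big)$$
maps each of the $n+1$ intervals affinely onto $[0,1]$. Since $h$ is linear in the layer's output, the next layer can use $h$ in place of $t$.

By induction, the DN cuts the unit ball into $N$ slabs, on each of which $\langle\varphi,x\rangle$ ranges over an interval of length $2/N$. On a ball of radius $\theta$, this functional ranges over an interval of length $2\theta$. So a ball inside one slab has $\theta\le1/N$.

For a ReLU layer of width $K$ other than the last, use the units $z_j=(t-j/K)_+$ for $0\le j<K$, and set
$$h=K\Big(z_0+2\sum_{j\ge1}(-1)^jz_j\Big).$$
This folds $K$ equal intervals onto $[0,1]$. In the last layer, use the thresholds $j/(K_L+1)$. The result is $K_1\cdots K_{L-1}(K_L+1)$ equal slabs. The lower bound $1/N$ is Theorem 2. ∎

### B.7 Proof of Corollary 2: Parallel Branches

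The recursive construction of the regions of DN $j$ is a rooted tree with $M_j$ leaves. Consider an internal node at which a unit splits a region $\omega$ into $m$ children. Attach to this node the MAS unit on $\mathbb R^D$ whose pieces are the $m$ affine functions defining the children.

The children cover $\omega$, because their union is closed and dense in $\omega$. So the attached unit equals the original unit on $\omega$, and its cells meet $\omega$ exactly in the children.

The sum of $m-1$ over all internal nodes of the tree is $M_j-1$. Apply Corollary 1 to the attached units of all $J$ trees together. The resulting ball lies in one cell of every attached unit. Descending each tree from its root shows that the ball lies in one leaf of each tree. ∎

### B.8 Proof of Corollary 3: Decision Boundary

Append the maximum of the logits as a layer with one unit and apply Theorem 2. On the resulting ball, the logits are affine and one of them is maximal throughout. If another logit equals it at an interior point, their difference is a nonnegative affine function vanishing there, so it vanishes identically. This proves the first claim.

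For the second claim, use the construction of Appendix B.6 with all $L$ layers folding. The output $u$ of the last fold maps each of $N$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. Take the logits
$$2u_cu-u_c^2,\qquad u_c=\frac{c-1}{C-1},\qquad c=1,\dots,C .$$
The predicted class is the one whose $u_c$ is nearest to $u$. It therefore changes exactly at the values
$$t=\frac{i-1/2}{(C-1)N},\qquad i=1,\dots,(C-1)N .$$
A ball of radius $\theta$ inside the unit ball covers a $t$-interval of length $\theta$. If the prediction is constant in its interior, then $\theta\le1/((C-1)N)$. ∎
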